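# A Short Proof That Independent Decompositions Compress a Sequence Best

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lam, Kiseleva, Pechenizkiy and Calders proved that splitting a stationary sequence into independent subsequences gives an optimal description of it, exactly for ideal codes and asymptotically for practical ones. Most of their proof computes the entropy rate of a random mixture. We replace that computation by one use of the chain rule and one linear bound. The new argument treats any number of subsequences at once, uses only their expected lengths, and adds no assumption. Separately, we settle the converse of the asymptotic result, which they left unproved: it is true for ergodic processes and false in general.

**General Terms:** Theory

**Keywords:** Independent decomposition, minimum description length principle, entropy rate, interleaved processes

## 1. INTRODUCTION

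An event log is often written by several sources that take turns at random, each with its own event types. To study the sources one at a time, one must first find out which event types belong together. Lam et al. [1] proposed to choose the grouping under which the log compresses best, following the *Minimum Description Length* (MDL) principle.

Their main result has two parts. Under an ideal encoding, the decompositions of least expected description length are exactly the independent ones [1, Theorem 2]. Under an asymptotic encoding, every independent decomposition attains the entropy rate almost surely [1, Theorem 4]. The first part is a short application of Gibbs' inequality. The second rests on a formula for the entropy rate of a mixture [1, Theorem 3]. That formula and its supporting lemma take up 45 of the 57 numbered lines of their analysis.

An example shows why the formula should be easy. Let one source alternate between $a$ and $b$ from a random start, and let another emit $c$ or $d$ by tossing a fair coin. Two possible logs are:

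$$S_1=abacbabd \qquad\qquad S_2=cdadcbcd$$

Suppose the decoder knows which source wrote each position. Then $S_1$ costs $1+2$ bits and $S_2$ costs $1+6$ bits. In general the cost is the number of turns of the second source, plus at most one. Since this is almost linear in the number of turns, its average can be read off from the mean number of turns. The binomial distribution of that number never has to be written down.

Is the cost almost linear for every stationary source? It is, because that is what having an entropy rate means. This observation gives our proof in Section 5.2, and it is where the simplification lies. The ideal case and the final passage to the limit were already short in [1]. We keep their ideas and prove them in full, so that nothing is borrowed from [1] except definitions. Section 5.3, on the converse, is an addition and is not used in proving the main result.

## 2. RELATED WORKS

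The decomposition problem is due to Mannila and Rusakov [2], who approached it with dependency tests. The closest work to ours is [1], which contains the only earlier proof we know of the main result for general stationary processes. It expands the entropy of a mixture of two sources into four sums and evaluates them with binomial identities. It then takes limits with a generalized Cesàro lemma, and reaches $k$ sources by induction. We need none of these steps.

The same model is studied in information theory under the name *interleaving*. Shtar'kov [3] considered universal coding of switching sources, and Batu, Guha and Kannan [4] considered the inference of interleaved Markov chains. Seroussi, Szpankowski and Weinberger [5] proved that penalized maximum likelihood recovers a valid partition when the sources and the switch have finite memory. Their theorem is the closest predecessor of our converse, which assumes no bound on memory. The sampling description in Section 3 is the one used in [4, 5].

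Conditioning on a switch to compute an entropy is a standard device. For instance, Kułaga-Przymus and Lemańczyk [6] use it for a source that keeps running while it is not observed. Apart from this device, our proof of the main result uses only the definition of the entropy rate [7], the inequality $\ln x\le x-1$, and the strong law of large numbers.

## 3. PROBLEM DEFINITION

Let $\mathfrak P=(X_t)_{t\ge1}$ be a stationary process over a finite alphabet $\Sigma$, from which letters of probability zero have been removed. Write $S=X_1\cdots X_n$, and let $P(s)$ be the probability that $\mathfrak P$ begins with the word $s$. The entropy rate is $H(\mathfrak P)=\lim_n H(S)/n$, a limit that exists for every stationary process [7]. Entropies and lengths are in bits.

A *decomposition* is a partition $C=\{C_1,\dots,C_k\}$ of $\Sigma$ into clusters. For a word $s$, let $s(C_i)$ be the subsequence of its letters in $C_i$. Let $I(s)$ be its *identifier sequence*, obtained by replacing each letter by the index of its cluster. Together, $I(s)$ and the subsequences determine $s$.

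EXAMPLE 1. *For $C_1=\{a,b\}$, $C_2=\{c,d\}$ and $s=abacbabd$, we have $I(s)=11121112$, $s(C_1)=ababab$ and $s(C_2)=cd$.*

Let $I_t$ be the identifier of $X_t$. Put $\alpha_i=\Pr(I_t=i)$ and $N_i=|S(C_i)|$, so that $\mathbb E N_i=n\alpha_i$. Let $Y^i$ be the subsequence of all letters of $\mathfrak P$ that lie in $C_i$. The component process $\mathfrak P_i$ is $Y^i$, conditioned on being infinite if that is not almost sure. Let $P_i(u)$ be the probability that $\mathfrak P_i$ begins with $u$, and set

$$Q(s)=\prod_{i=1}^k\alpha_i^{|s(C_i)|}\,P_i(s(C_i)).$$

DEFINITION 1 (INDEPENDENT DECOMPOSITION [1]). *The decomposition $C$ is independent at length $n$ if $P=Q$ on $\Sigma^n$. It is independent if this holds for every $n$.*

The function $Q$ describes a sampling procedure. Draw i.i.d. identifiers with distribution $\alpha$ and one realization of each $\mathfrak P_i$, all independently. At each step, output the next unused letter of the realization named by the current identifier. The output begins with $s$ exactly when the identifiers begin with $I(s)$ and the $i$-th realization begins with $s(C_i)$ for each $i$. This has probability $Q(s)$.

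Hence $Q$ is a probability distribution on $\Sigma^n$. Moreover, $C$ is independent if and only if $I_1,I_2,\dots,Y^1,\dots,Y^k$ are mutually independent.

As in [1], we use the entropy rates $H(\mathfrak P_i)$ of an independent decomposition. They exist because each $\mathfrak P_i$ is then stationary. Indeed, for a word $u$ over $C_i$, substituting $P=Q$ in $P(u)=\sum_{a\in\Sigma}P(au)$ gives $P_i(u)=\sum_{a\in C_i}P_i(au)$.

## 4. SEQUENCE COMPRESSION

The encoding of [1] transmits the length $n$, then the identifiers, and then each subsequence compressed by an algorithm $Z$. With $E$ denoting the codes for the first two parts, its length is

$$L^C(S)=|E(n)|+|E(I(S))|+\sum_{i=1}^k|Z(S(C_i))|.$$

In the *ideal encoding*, identifier $i$ costs $-\log\alpha_i$ and a subsequence $u$ over $C_i$ costs $-\log P_i(u)$. Thus

$$L^C(S)=|E(n)|-\log Q(S).\tag{1}$$

An *asymptotic encoding* is one in which, almost surely:

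- $|E(n)|/n\to0$ and $|E(I(S))|/n\to H(\alpha)$;
- $|Z(Y^i_1\cdots Y^i_m)|/m\to H(\mathfrak P_i)$ as $m\to\infty$, for each $i$.

The description length is called *asymptotically optimal* if $L^C(S)/n\to H(\mathfrak P)$.

## 5. THE MDL PRINCIPLE AND INDEPENDENT DECOMPOSITIONS

Theorems 1, 2 and 3 below are Theorems 2, 3 and 4 of [1], respectively.

### 5.1 Analysis under the ideal encoding

THEOREM 1 (IDEAL RESULT). *Under the ideal encoding, a decomposition minimizes the expected description length of $X_1\cdots X_n$ if and only if it is independent at length $n$. In particular, it is a minimizer for every $n$ if and only if it is independent.*

PROOF. Compare $C$ with the decomposition $\{\Sigma\}$, for which $Q=P$. By (1) and $\ln x\le x-1$, with sums over the words of length $n$ having $P(s)>0$,

$$(\ln2)\,\mathbb E\big[L^C(S)-L^{\{\Sigma\}}(S)\big]=\sum_sP(s)\ln\frac{P(s)}{Q(s)}\ \ge\ \sum_s\big(P(s)-Q(s)\big)\ \ge\ 0 .$$

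The left side vanishes if $P=Q$. Conversely, if it vanishes, then $Q(s)=P(s)$ in every term, because $\ln x<x-1$ for $x\ne1$. These words then carry all the mass of $Q$, so $P=Q$ on $\Sigma^n$. □

### 5.2 Analysis under the asymptotic encoding

THEOREM 2 (ENTROPY OF A MIXTURE). *If $C$ is independent, then*

$$H(\mathfrak P)=H(\alpha)+\sum_{i=1}^k\alpha_iH(\mathfrak P_i).$$

PROOF. Let $H_i(m)$ be the entropy of the first $m$ letters of $\mathfrak P_i$. Given $I(S)$, the word $S$ is equivalent to $k$ independent words, namely the first $N_i$ letters of each $\mathfrak P_i$. By the chain rule,

$$H(S)=H(I(S))+H(S\mid I(S))=nH(\alpha)+\sum_i\mathbb E\,H_i(N_i).\tag{2}$$

Fix $\varepsilon>0$. Since $H_i(m)/m\to H(\mathfrak P_i)$, there is a constant $K$ with $|H_i(m)-mH(\mathfrak P_i)|\le\varepsilon m+K$ for all $i$ and all $m\ge0$. Put $m=N_i$ and use $\mathbb EN_i=n\alpha_i$ in (2):

$$\Big|\frac{H(S)}n-H(\alpha)-\sum_i\alpha_iH(\mathfrak P_i)\Big|\le\varepsilon+\frac{kK}n .$$

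Let $n\to\infty$ and then $\varepsilon\to0$. □

This proof uses nothing about $N_i$ except its mean. It therefore also applies when the identifiers come from any stationary process independent of the sources, even a non-ergodic one. The term $H(\alpha)$ is then replaced by the entropy rate of that process.

THEOREM 3 (ASYMPTOTIC RESULT). *Under an asymptotic encoding, every independent decomposition $C$ satisfies $L^C(S)/n\to H(\mathfrak P)$ almost surely.*

PROOF. By the strong law of large numbers, $N_i/n\to\alpha_i>0$ almost surely. Since $S(C_i)=Y^i_1\cdots Y^i_{N_i}$, almost surely

$$\frac{L^C(S)}n=\frac{|E(n)|+|E(I(S))|}n+\sum_i\frac{N_i}n\cdot\frac{|Z(S(C_i))|}{N_i}\ \longrightarrow\ H(\alpha)+\sum_i\alpha_iH(\mathfrak P_i).\tag{3}$$

The limit is $H(\mathfrak P)$ by Theorem 2. □

This completes the proof of the main result of [1].

### 5.3 Analysis of the reverse correspondence

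Lam et al. support the converse of Theorem 3 by experiments only. Stationarity alone does not imply it.

EXAMPLE 2. *Toss a fair coin once. According to the result, emit i.i.d. uniform letters forever from $\{a,c\}$ or from $\{b,d\}$. Then $H(\mathfrak P)=1$. For $C=\{\{a,b\},\{c,d\}\}$ we have $H(\alpha)=1$ and both subsequences are constant, so $L^C(S)/n\to1$. However, $P(ad)=0$ and $Q(ad)=1/16$, so $C$ is not independent.*

The converse does hold for ergodic processes. Extend $\mathfrak P$ to all integer times, and let $\mathcal F$ be the $\sigma$-field generated by $(X_t)_{t\le0}$. In this subsection only, we use three classical facts [8, 9].

- **(F1)** A stationary process has entropy rate $H(X_1\mid\mathcal F)$. Conditioning a finite-valued variable on a smaller $\sigma$-field cannot decrease its conditional entropy. Equality holds only if the two conditional distributions agree almost surely.
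- **(F2)** (Birkhoff.) Time averages of a bounded function of a stationary ergodic process converge almost surely to its mean.
- **(F3)** (Poincaré, Kakutani.) If $\mathfrak P$ is ergodic, then $C_i$ almost surely occurs infinitely often in both time directions. Conditioned on $I_1=i$, the two-sided subsequence of letters in $C_i$, with $X_1$ at index 1, is stationary and ergodic.

THEOREM 4 (CONVERSE). *Let $\mathfrak P$ be stationary and ergodic. Let the length and the identifiers be coded as in an asymptotic encoding. Let $Z$ attain the entropy rate almost surely on every stationary ergodic process, as the Lempel–Ziv algorithm does [8]. Then for every decomposition $C$, the ratio $L^C(S)/n$ converges almost surely to a constant $R(C)\ge H(\mathfrak P)$. Equality holds if and only if $C$ is independent.*

PROOF. *The limit.* Let $h_i$ be the entropy rate of the subsequence in (F3). Given $I_1=i$, the algorithm $Z$ almost surely compresses $Y^i$ at rate $h_i$. By stationarity, almost surely it does the same for the subsequence read from any time $t$ with $I_t=i$. Taking the first such $t\ge1$ shows that it compresses $Y^i$ at rate $h_i$ unconditionally. By (F2), $N_i/n\to\alpha_i$, so the calculation (3) gives

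$$R(C)=H(\alpha)+\sum_i\alpha_ih_i .$$

If $C$ is independent, then $Y^i$ is independent of $I_1$. Thus $h_i=H(\mathfrak P_i)$, and $R(C)=H(\mathfrak P)$ by Theorem 2.

*The inequality.* Let $U^i$ be the subsequence of $(X_t)_{t\le0}$ in $C_i$. By the chain rule and (F1),

$$
\begin{aligned}
H(\mathfrak P)&=H(I_1\mid\mathcal F)+\sum_i\alpha_iH(X_1\mid\mathcal F,\,I_1=i)\\
&\le H(\alpha)+\sum_i\alpha_iH(X_1\mid U^i,\,I_1=i)=R(C).
\end{aligned}
$$

Assume from now on that equality holds.

*Independence of the identifiers.* By the equality case of (F1), $I_1$ is independent of $\mathcal F$, and there are distributions $g_i(\cdot\mid u)$ on $C_i$ such that

$$\Pr(X_1=a\mid\mathcal F)=\alpha_i\,g_i(a\mid U^i)\qquad(a\in C_i).$$

By stationarity the same rule holds at every time. Write $g_i(a_1\cdots a_m\mid u)=\prod_jg_i(a_j\mid ua_1\cdots a_{j-1})$. Multiplying the successive conditional probabilities gives

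$$\Pr(S=s\mid\mathcal F)=\prod_i\alpha_i^{|s(C_i)|}\,g_i(s(C_i)\mid U^i).$$

So, given $\mathcal F$, the future is produced by the sampling procedure of Section 3 with sources $g_i(\cdot\mid U^i)$. In particular, given $\mathcal F$, the sequence $(I_t)_{t\ge1}$ is i.i.d. with distribution $\alpha$ and independent of $Y=(Y^1,\dots,Y^k)$. Its conditional law does not depend on $\mathcal F$, so both properties also hold unconditionally.

*Independence of the subsequences.* For $v\in\mathbb Z_{\ge0}^k$, let $T^vY$ be obtained by deleting the first $v_j$ letters of each $Y^j$. Fix a measurable set $A$ and put $f(v)=\Pr(T^vY\in A)$. Let $N(n)=(N_1,\dots,N_k)$ be the vector of counts at time $n$.

By stationarity, $T^{N(n)}Y$ has the law of $Y$. As $N(n)$ is independent of $Y$, this gives $f(v)=\mathbb Ef(v+N(n))$ for all $v$ and $n$. For the $i$-th unit vector $e_i$ we obtain

$$f(e_i)=\mathbb Ef(e_i+N(n-1))=\mathbb E\big[f(N(n))\mid I_n=i\big]=\mathbb E\Big[f(N(n))\frac{N_i}{n\alpha_i}\Big],$$

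where the last step uses the symmetry of $N(n)$ in $I_1,\dots,I_n$. Since $f(0)=\mathbb Ef(N(n))$ and $N_i$ has variance at most $n\alpha_i$,

$$|f(e_i)-f(0)|\le\mathbb E\Big|\frac{N_i}{n\alpha_i}-1\Big|\le\frac1{\sqrt{n\alpha_i}}\longrightarrow0 .$$

Thus shifting $Y^i$ alone preserves the law of $Y$.

Finally, $Y^i$ is independent of $I_1$, so it is stationary and ergodic by (F3). Let $D$ be a measurable set of sequences, and let $B$ be an event determined by $(Y^j)_{j\ne i}$. The shift invariance just proved and (F2) give

$$\Pr(Y^i\in D,\,B)=\mathbb E\Big[\mathbf 1_B\cdot\frac1m\sum_{r=1}^m\mathbf 1_D(Y^i_rY^i_{r+1}\cdots)\Big]\longrightarrow\Pr(Y^i\in D)\Pr(B).$$

Each $Y^i$ is therefore independent of all the others jointly. Hence $I_1,I_2,\dots,Y^1,\dots,Y^k$ are mutually independent, and $C$ is independent. □

The last step adapts two known arguments. The equality $f(e_i)=f(0)$ is a version of the Choquet–Deny theorem [10], and the final averaging is the usual proof that an ergodic system is disjoint from an identity map.

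## 6. CONCLUSIONS AND FUTURE WORKS

Once the identifiers are known, the entropy of a mixture is linear in the lengths of its subsequences, up to a uniformly small error. This reduces the long part of the analysis in [1] to linearity of expectation. For ergodic processes we also showed that asymptotic optimality characterizes independence.

All independent decompositions share one limiting rate, so that rate cannot single out the one with the most clusters. It would be interesting to know which penalty terms can do so when the sources have unbounded memory.
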